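\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\VC}{V_{\mathbb{C}}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}

\begin{document}

\title{Wigner-Dyson statistics from the independence of amplitudes at two boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a cavity with $n$ channels whose scattering matrix is a stationary ergodic function of the energy. We close it in two ways, by a Neumann and by a Dirichlet condition on the opening. For each of the two closed cavities we assume that the levels are simple, and that the channel amplitudes of different eigenstates are independent of one another and of the levels, with a common law that is nondegenerate but otherwise arbitrary. We prove that the widths then follow the Porter-Thomas law, that the levels form the $\Sine$ process, and that the whole energy-dependent scattering matrix is unitarily invariant once direct reflection is removed. Here $\beta$ is the Dyson index if $n\geq2$, and a positive number if $n=1$. No random Hamiltonian and no moment condition is assumed. An asymptotic version gives a sufficient condition for Wigner-Dyson statistics in deterministic systems.
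\end{abstract}

\maketitle

\textit{Introduction - } Chaotic cavities of very different shapes scatter waves with the same statistics, and random matrix theory (\textsf{RMT}) describes these statistics in detail. A basic example concerns the Wigner-Smith matrix $Q=-\im\Sm^\dagger\partial_E\Sm$ of the $n\times n$ scattering matrix $\Sm(E)$. Let $\tau_k$ be its eigenvalues in units of the Heisenberg time. For ideal coupling, Brouwer, Frahm and Beenakker~\cite{BFB} found that the rates $\lambda_k=1/(n\tau_k)$ have the joint density
\be
\label{eq:BFB}
\mathcal{P}_\beta(\lambda_1,\dots,\lambda_n)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_k\lambda_k^{\beta n/2}e^{-\beta n\lambda_k/2}.
\ee
From this law Cunden~\cite{Cunden} obtained the joint Gaussian fluctuations of the traces of powers of $Q$ at large $n$. He presents \eqref{eq:BFB} as the outcome of giving equal a priori probability to the entire function $\Sm(E)$.

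The computation in~\cite{BFB} has in fact three inputs. The first is that the channel amplitudes of the eigenstates of the closed cavity are independent Gaussian vectors, as proposed by Porter and Thomas~\cite{PT} and, for chaotic waves, by Berry~\cite{Berry}. The second is equal a priori probability, that is, the invariance of the law of $\Sm(\cdot)$ under multiplication by constant unitary matrices, conjectured by Wigner~\cite{Wigner}. The third is that the levels have Wigner-Dyson statistics, as conjectured for chaotic systems by Bohigas, Giannoni and Schmit~\cite{BGS}. All three are obtained in~\cite{BFB} by postulating a random matrix model. The question of why a cavity should obey them is then left open.

In this paper we derive all three from an assumption that mentions no particular distribution. For a stationary ergodic cavity, it is enough that the amplitudes be independent, with a nondegenerate law, for \emph{two} boundary conditions on the opening. With one boundary condition this assumption is compatible even with Poisson levels. With two it determines the law of the levels. A hypothesis of independence for eigenfunctions therefore implies the random matrix law for eigenvalues.

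The opposite implication is known. Besides~\cite{BFB}, see Najnudel and Vir\'ag~\cite{NV}, who showed that the $\Sine$ process is preserved by rank-one perturbations with independent gamma weights, and Valk\'o and Vir\'ag~\cite{VVPalm}, who identified these weights in the spectral measure of the $\Sine$ operator. The $\Sine$ process has recently been characterized by its loop equations~\cite{Loop} and by its Dobrushin-Lanford-Ruelle equations~\cite{DLR}. Those equations contain the logarithmic repulsion and the value of $\beta$, whereas here both are conclusions. For random regular graphs, bulk universality was proved in~\cite{OAI,HHW}, in the second work together with a Gaussian fourth moment estimate for the eigenvectors. We use none of these results. Our theorem is closer in spirit to the characterizations of the normal, gamma and Wishart laws by independence in two systems of coordinates~\cite{Lukacs}.

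\textit{Results - } Let $\mathbb{F}$ be $\mathbb{R}$, $\mathbb{C}$ or $\mathbb{H}$, and let $V$ be the space of self-adjoint $n\times n$ matrices over $\mathbb{F}$. Quaternions are written as $2\times2$ complex blocks. In that case traces, ranks and multiplicities are halved, so that always $\Tr1=n$. The space $\VC=V+\im V$ consists of the symmetric, arbitrary or self-dual complex matrices. We put $\Ree W=(W+W^\dagger)/2$ and $\Imm W=(W-W^\dagger)/2\im$.

Following Wigner, we describe a cavity by its \emph{$R$-matrix}. This is a meromorphic function $K:\mathbb{C}\to\VC$ with real poles, such that $K(\bar z)=K(z)^\dagger$ and $\Imm K(z)>0$ for $\Imm z>0$. Its poles $x_j$ are the \emph{levels}. The singular part at $x_j$ is $R_j/(x_j-z)$, and we call $R_j\geq0$ the \emph{residue}. For a simple level, $R_j=\psi_j\psi_j^\dagger$, where $\psi_j\in\mathbb{F}^n\setminus\{0\}$ is the vector of channel amplitudes. The scattering matrix and the $R$-matrix for the second boundary condition are
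\be
\label{eq:S}
\Sm=(\im-K)(\im+K)^{-1},\qquad \tilde K=-K^{-1}.
\ee
A tilde always refers to $\tilde K$. If $K$ is the Neumann-to-Dirichlet map of the opening, then the $x_j$ are the Neumann levels and the $\tilde x_j$ the Dirichlet levels. If $K=T^{-1}+\Gamma^\dagger(H-z)^{-1}\Gamma$, they are eigenvalues of $H$ and of its finite-rank perturbation $H+\Gamma T\Gamma^\dagger$.

We say that a random $R$-matrix has \emph{independent amplitudes with law $\mu$} if, given the levels, the residues are independent and have a common nonrandom law $\mu$ carried by the matrices of rank one. We call $\mu$ \emph{nondegenerate} if it is not carried by an affine hyperplane of $V$. For $n=1$ this means that the widths $R_j$ are not constant. Stationarity and ergodicity refer to the shifts $K\mapsto K(\cdot+u)$, $u\in\mathbb{R}$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $K$ be a stationary ergodic $R$-matrix. Suppose that $K$ and $\tilde K$ have independent amplitudes, with nondegenerate laws $\mu$ and $\tilde\mu$. Then the level density $\rho$ is finite and positive, and $K(\im y)$ converges almost surely, as $y\to\infty$, to a nonrandom matrix $Z$ with $B=\Imm Z>0$. Put $K_0=B^{-1/2}(K-\Ree Z)B^{-1/2}$, and let $\Sm_0$ be its scattering matrix. There is $\beta\in(0,\infty)$, equal to $\dim_{\mathbb{R}}\mathbb{F}$ if $n\geq2$, such that:}
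\begin{enumerate}
\item[(a)] \emph{The residues of $K_0$ are distributed as $\gamma\gamma^\dagger/\pi\rho$, where $\gamma$ is a standard Gaussian vector in $\mathbb{F}^n$ with $\avg{\gamma\gamma^\dagger}=1$. For $n=1$, read $\gamma\gamma^\dagger=\chi^2_\beta/\beta$.}
\item[(b)] \emph{The law of the function $\Sm_0(\cdot)$ is invariant under $\Sm_0\mapsto U\Sm_0U'$ for constant unitary $U,U'$. Here $U'$ is the transpose of $U$ if $\mathbb{F}=\mathbb{R}$, is arbitrary if $\mathbb{F}=\mathbb{C}$, and is the dual of $U$ if $\mathbb{F}=\mathbb{H}$.}
\item[(c)] \emph{The levels form the $\Sine$ process of density $\rho$.}
\end{enumerate}
\emph{The law of the function $K$ is determined by $V$, $\beta$, $\rho$ and $Z$.}
\medskip

The $\Sine$ process is the bulk limit of the circular and Gaussian $\beta$-ensembles~\cite{KS,VV}. For $\beta=1,2,4$ it gives the usual GOE, GUE and GSE statistics. Passing from $K$ to $K_0$ removes the direct reflection, and ideal coupling, $\avg{\Sm}=0$, means $K=K_0$. Statements (a)--(c) are the three inputs of~\cite{BFB}. Under the hypotheses of the Theorem and for ideal coupling, the time-delays therefore obey \eqref{eq:BFB}, on which the results of~\cite{Cunden} rest.

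The second result requires no ensemble, since the randomness may come from the choice of the energy alone.

\medskip
\noindent\textbf{Corollary.} \emph{Let $K_N$ be $R$-matrices with values in a fixed $\VC$, random or not. Let $u_N$ be independent of $K_N$ and uniform on an interval whose length tends to infinity. Let $\Pi_N$ be the point process $\{(x_j-u_N,R_j)\}$ in $\mathbb{R}\times V$ built from $K_N$, and $\tilde\Pi_N$ the one built from $\tilde K_N$. Suppose that:}
\begin{enumerate}
\item[(i)] \emph{$K_N(u_N+\im y)\to Z$ in probability as $N\to\infty$ and then $y\to\infty$, where $Z$ is nonrandom and $\Imm Z>0$;}
\item[(ii)] \emph{$\Pi_N$ and $\tilde\Pi_N$ are tight for the vague topology, and all their limit points have distinct levels and independent amplitudes, with fixed nondegenerate laws $\mu$ and $\tilde\mu$ respectively.}
\end{enumerate}
\emph{Then $K_N(u_N+\cdot)$ converges in law to one of the ensembles of the Theorem, and the levels $x_j-u_N$ converge in law to the $\Sine$ process of density $\rho$.}
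\medskip

Assumption (i) is a local Weyl law. Assumption (ii) asks that the joint statistics of consecutive residues and level spacings factorize. It is a version of the random wave hypothesis that concerns several eigenstates at once and does not ask for Gaussian amplitudes.

\textit{Derivation - } We first obtain a priori bounds. We then prove (a) by computing the cost of one large deviation at both boundary conditions. An integration by parts at both boundary conditions gives (b). Finally, (a) and (b) yield closed differential equations for the scattering phase, which give (c). Angle brackets denote averages and $\|\cdot\|_p$ the corresponding $L^p$ norms. Positive constants $c,C$ may depend on the ensemble and on $p$. We use freely the Herglotz representation of matrix functions with positive imaginary part~\cite{GT}.

\emph{Step 1: a priori bounds.} An $R$-matrix without poles is a nonconstant affine function, which stationarity excludes. Thus $\rho>0$.

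Let $\xi(E)\in\{0,\dots,n\}$ be the number of negative eigenvalues of $K(E)$. Equivalently, it counts the eigenvalues of $\Sm(E)$ on the lower half of the unit circle. These eigenvalues turn counterclockwise. Since the residues have rank one, exactly one of them crosses $-1$ at each $x_j$, and exactly one crosses $+1$ at each $\tilde x_j$. The function $\Tr\log K$ has bounded imaginary part with boundary value $\pi\xi$. This gives Krein's formulae
\be
\label{eq:Krein}
\de\xi=\sum_j\delta_{x_j}-\sum_j\delta_{\tilde x_j},\qquad \Tr K(z)^{-1}K'(z)=\int\frac{\xi(s)\,\de s}{(s-z)^2}.
\ee
In particular, the numbers of levels of the two kinds in any interval differ by at most $n$.

Let $N_L$ be the number of levels in $[-L,L]$, where $L\geq1$, and let $\Sigma_L$ be the sum of their residues. Then $\Sigma_L\leq2L\Imm K(\im L)$, and likewise with tildes. Moreover
\[
(\Imm\tilde K)^{-1}=\Imm K+\Ree K\,(\Imm K)^{-1}\Ree K\geq\Imm K.
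\]
It follows that
\be
\label{eq:product}
\Tr\Sigma_L\tilde\Sigma_L\leq4nL^2.
\ee
By nondegeneracy, a suitable truncation of $\mu$ or $\tilde\mu$ has a positive definite mean. By Hoeffding's inequality, a sum of $N$ independent residues of either kind is therefore at least $cN$ times the identity, outside an event of probability $Ce^{-cN}$. Applying this to both factors in \eqref{eq:product} gives $\Pr(N_L\geq N)\leq Ce^{-cN}$ for $N\geq CL$. Hence $\|N_L\|_p\leq CL$ for every finite $p$, and $\rho<\infty$.

For large $L$ the event $N_L\geq\rho L$ has probability at least $1/2$, by the ergodic theorem. Given this event, the first residue in $[-L,L]$ has law $\mu$. If its trace exceeds $CL$, with $C$ large, then \eqref{eq:product} forces $\tilde\Sigma_L$ to violate the lower bound above, although it has at least $\rho L-n$ terms. Thus $\mu(\Tr R>CL)\leq Ce^{-cL}$. So $\mu$, and by symmetry $\tilde\mu$, has an exponential moment. We denote their means by $M,\tilde M>0$.

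The Poisson kernel is a mixture of uniform averages. As in~\cite{AW}, the ergodic theorem therefore shows that almost surely
\[
\Sm(\im y)\to\avg{\Sm(0)},\qquad \sum_j\frac{yR_j}{x_j^2+y^2}\to\pi\rho M\qquad(y\to\infty).
\]
The second limit bounds $\Imm K(\im y)$ from below, so $\tilde K(\im y)$ stays bounded. By symmetry $K(\im y)$ stays bounded. Hence neither Herglotz representation has a linear term, and by the first limit $K(\im y)$ converges to a nonrandom $Z$. Writing $\tilde Z=-Z^{-1}$, we have
\be
\label{eq:Z}
\Imm Z=\pi\rho M,\qquad\Imm\tilde Z=\pi\rho\tilde M,\qquad \tilde M^{-1}=ZM^{-1}Z^\dagger=Z^\dagger M^{-1}Z,
\ee
and
\be
\label{eq:rep}
K(z)=Z+\lim_{y\to\infty}\sum_jR_j\Big(\frac1{x_j-z}-\frac1{x_j-\im y}\Big).
\ee
Thus $K$ is a function of its levels and residues, and the last assertion of the Theorem will follow from (a) and (c). Note also that changing one residue by $\delta R$ changes $K(z)$ by exactly $\delta R/(x_j-z)$.

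We now separate the two sources of randomness. Put $D(z)=\sum_j(R_j-M)/(x_j-z)$, summed in order of increasing $|x_j|$. Given the levels, this is a convergent series of independent centered terms. A dyadic decomposition gives $\|\sum_j|x_j-z|^{-2}\|_p\leq C/\Imm z$ for $\Imm z\geq1$. The Marcinkiewicz-Zygmund inequality then yields
\be
\label{eq:D}
\|D(z)\|_p\leq C(\Imm z)^{-1/2}\qquad(\Imm z\geq1).
\ee
By \eqref{eq:rep} and \eqref{eq:D}, the limit $g(z)=\lim_{y\to\infty}\sum_j[(x_j-z)^{-1}-(x_j-\im y)^{-1}]$ exists in probability, and
\be
\label{eq:split}
K=Z+Mg+D,\qquad\tilde K=\tilde Z+\tilde M\tilde g+\tilde D.
\ee
The scalar $g$ depends only on the $x_j$, and $\Imm g\geq-\pi\rho$. Integration by parts in \eqref{eq:Krein} gives
\be
\label{eq:e}
e:=\tilde g-g=\Tr\tilde KK',\qquad|e(z)|\leq\pi n/\Imm z.
\ee

\emph{Step 2: the law of the amplitudes.} For small $t\in V$ let $\Lambda(t)=\log\int e^{\Tr tR}\,\de\mu(R)$. This function is analytic, and its Hessian is positive definite by nondegeneracy. For $v$ near $M$, let $t(v)$ be the small solution of $\nabla\Lambda(t)=v$, and let $\Lambda^*(v)=\Tr t(v)v-\Lambda(t(v))$ be the Legendre transform. For $W\in\VC$ near $Z$ put $\tilde W=-W^{-1}$ and
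\[
J(W)=\Lambda^*(\Imm W/\pi\rho),\qquad\tilde J(W)=\tilde\Lambda^*(\Imm\tilde W/\pi\rho).
\]
Both functions are real analytic and vanish at $Z$. Fix $X\in\VC$ and a small $\lambda\in\mathbb{C}$, and consider the profile $W(z)=Z+\lambda X(1-\im z)^{-2}$. We claim that
\be
\label{eq:cost}
\int J(W(s))\,\de s=\int\tilde J(W(s))\,\de s.
\ee
Each side is proportional to the entropy cost of making $K(Lz)$ close to $W(z)$ for large $L$. The proof uses only that $W-Z$ is rational, small on the closed upper half-plane and $O(z^{-2})$. The same holds for $\tilde W-\tilde Z$, so by symmetry one inequality suffices.

Set $v_s=\Imm W(s)/\pi\rho$ and $t_s=t(v_s)=O(s^{-2})$, and define
\[
\mathcal{U}_L=\sum_j\big[\Tr t_{x_j/L}R_j-\Lambda(t_{x_j/L})\big].
\]
Define $\tilde{\mathcal{U}}_L$ in the same way from $\tilde W$ and $\tilde K$. Given the levels, $e^{\mathcal{U}_L}$ is the limit of an $L^2$-bounded product martingale of mean one. So it is the density of a new probability measure $\Pr_L$. Under $\Pr_L$ the levels $x_j$ keep their law. Given the levels, the $R_j$ are independent, with means $v_{x_j/L}$ and uniformly bounded variances.

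By the ergodic theorem, $L^{-1}\sum_jf(x_j/L)\to\rho\int f$ in mean for every continuous $f=O(s^{-2})$. The conditional variances of $\mathcal{U}_L/L$ and $D(Lz)$ have averages $O(1/L)$. Therefore, in $\Pr_L$-probability,
\[
\frac{\mathcal{U}_L}{L}\to\rho\int J(W(s))\,\de s,\qquad D(Lz)\to\frac1\pi\int\frac{\Imm(W(s)-Z)}{s-z}\,\de s=W(z)-Z.
\]
Under the original measure $g(Lz)\to0$ in probability, by \eqref{eq:D}, \eqref{eq:split} and stationarity. Since $g$ depends only on the levels, the same holds under $\Pr_L$. Thus $K(Lz)\to W(z)$, and hence $\tilde K(Lz)\to\tilde W(z)$, for each $z$ in the upper half-plane.

The spectral measures of $\tilde K(L\,\cdot)$ and $\tilde W$ are $L^{-1}\sum_j\tilde R_j\delta_{\tilde x_j/L}$ and $\rho\tilde v_s\,\de s$, and $\tilde W$ has no linear term. By the continuity theorem for Herglotz functions, these measures converge against every continuous function that is $O(s^{-2})$, in particular against $\tilde t_s$. By \eqref{eq:Krein}, replacing the $\tilde x_j$ by the $x_j$ in $\sum_j\tilde\Lambda(\tilde t_{\tilde x_j/L})$ changes this sum by $O(1)$. We conclude that $\tilde{\mathcal{U}}_L/L\to\rho\int\tilde J(W(s))\,\de s$ in $\Pr_L$-probability.

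The $\Pr_L$-mean of $e^{\tilde{\mathcal{U}}_L-\mathcal{U}_L}$ is $\langle e^{\tilde{\mathcal{U}}_L}\rangle=1$. Hence $\Pr_L(\tilde{\mathcal{U}}_L-\mathcal{U}_L>\epsilon L)\leq e^{-\epsilon L}$ for every $\epsilon>0$. This gives $\int\tilde J\leq\int J$ and proves \eqref{eq:cost}.

Now expand $(J-\tilde J)(Z+\lambda X)=\sum_{p,q}c_{pq}(X)\lambda^p\bar\lambda^q$. Since \eqref{eq:cost} holds for all small $\lambda$,
\[
c_{pq}(X)\int(1-\im s)^{-2p}(1+\im s)^{-2q}\,\de s=0\qquad(p,q\geq1).
\]
By Plancherel's formula the integral is $2\pi$ times the overlap of two gamma densities, so it is positive. All mixed terms therefore vanish, which means that $J-\tilde J$ is pluriharmonic. In other words, the Levi forms $\partial\bar\partial J$ and $\partial\bar\partial\tilde J$ define the same Hermitian metric near $Z$.

For $a\in V$, the function $J$ is invariant under $W\mapsto W+a$, and $\tilde J$ is invariant under $\tilde W\mapsto\tilde W+a$. So the vector fields $a$ and $WaW$ are Killing fields of this metric, and so are their brackets. These fields generate the Lie algebra of the automorphism group of the half-space $\{\Imm W>0\}$, which is an irreducible Hermitian symmetric space~\cite[Chap.~X]{FK}. This algebra acts transitively, and its isotropy subalgebras act irreducibly. Our metric is therefore a constant multiple of Siegel's invariant metric $\Tr[(\Imm W)^{-1}X(\Imm W)^{-1}X^\dagger]$.

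It follows that the Hessian of $\Lambda^*$ at $v$ is $X\mapsto k\Tr(v^{-1}X)^2$, for a constant $k>0$. The same $k$ serves for $\tilde\Lambda^*$, because $W\mapsto\tilde W$ preserves Siegel's metric. Integrating gives $t(v)=k(M^{-1}-v^{-1})$, that is,
\be
\label{eq:Laplace}
\Lambda(t)=-k\Tr\log(1-Mt/k),\qquad\tilde\Lambda(t)=-k\Tr\log(1-\tilde Mt/k).
\ee
Put $\beta=2k$. For $n=1$, \eqref{eq:Laplace} says that $R/M$ is distributed as $\chi^2_\beta/\beta$. For $n\geq2$, the matrix $R'=M^{-1/2}RM^{-1/2}$ has mean $1$, and its covariance is $1/k$ times the identity of $V$. It has rank one, so $\Tr R'^2=(\Tr R')^2$. Averaging gives $n+k^{-1}\dim V=n^2+n/k$, and hence $\beta=\dim_{\mathbb{R}}\mathbb{F}$. With this value, \eqref{eq:Laplace} says that $R'$ has the Laplace transform of $\gamma\gamma^\dagger$. Since $B=\pi\rho M$, this proves (a).

\emph{Step 3: equal a priori probability.} By \eqref{eq:D}, $D(\im L)$ and $\tilde D(\im L)$ are $O(L^{-1/2})$. We first show that they agree to a higher order:
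\be
\label{eq:rigid}
\|Y_L\|_2\leq C/L,\qquad Y_L:=Z\tilde D(\im L)Z-D(\im L)\qquad(L\geq2).
\ee
By \eqref{eq:Z}, the quadratic polynomial $(Z+Mg)(\tilde Z+\tilde Mg)+1$ vanishes at $g=0$ and at $g=-2\pi\im\rho$. With $\hat D=\tilde D+\tilde Me$, the identity $K\tilde K=-1$ therefore reads
\be
\label{eq:quad}
M\tilde M\,g\,(g+2\pi\im\rho)+D(\tilde Z+\tilde Mg)+(Z+Mg)\hat D+D\hat D=0.
\ee
Since $\Imm g\geq-\pi\rho$, we have $|g+2\pi\im\rho|\geq\max(\pi\rho,|g|)$. Hence $|g|\leq C(|D|+|\hat D|+|D||\hat D|)$. By \eqref{eq:D} and \eqref{eq:e}, all $L^p$ norms of $g$, $K-Z$ and $\tilde K-\tilde Z$ are then $O((\Imm z)^{-1/2})$ for $\Imm z\geq1$. Cauchy's formula gives $\|K'(\im L)\|_p\leq CL^{-3/2}$, so \eqref{eq:e} improves to $\|e(\im L)\|_p\leq CL^{-3/2}$. At $z=\im L$, equation \eqref{eq:quad} now gives
\be
\label{eq:lin}
\big\|2\pi\im\rho M\tilde Mg+D\tilde Z+Z\tilde D\big\|_2\leq C/L.
\ee
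Multiply the expression inside the norm by $\bar g$ and average. Independence for $K$ gives $\avg{\bar gD}=0$. Independence for $\tilde K$ gives $\langle\bar g\tilde D\rangle=-\langle\bar e\tilde D\rangle=O(L^{-2})$. Thus $\|g\|_2^2\leq C(\|g\|_2/L+L^{-2})$, and so $\|g\|_2\leq C/L$. Inserting this in \eqref{eq:lin} and multiplying on the right by $Z$ proves \eqref{eq:rigid}.

Next we integrate by parts. Write $\{P,X,R\}=PXR+RXP$, which maps $\VC^3$ into $\VC$. For a bounded smooth function $f$ of one residue, with bounded derivative,
\be
\label{eq:Stein}
\avg{\de f(R)[\{P,X,R\}]}=k\avg{f(R)\Tr M^{-1}\{P,X,R-M\}}.
\ee
For $P,X\in V$ this is Gaussian integration by parts along the vector field $\psi\mapsto PX\psi$. If $n=1$ it is integration by parts for the gamma law. Both sides extend bilinearly to $P,X\in\VC$.

As test functions we take polynomials $F$ in the entries of
\[
\Sm_0(z)=-1+2\im B^{1/2}(K(z)-Z^\dagger)^{-1}B^{1/2}
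\]
and of $\Sm_0(z)^\dagger$, at finitely many points with $\Imm z\geq1$. We regard $F$ as a holomorphic function of the matrices $K(\zeta)$, where $\zeta$ runs over these points and their conjugates. We write $\partial[\eta]F$ for its derivative along the variation $\delta K(\zeta)=\eta(\zeta)$. The function $F$ is bounded, and so are its derivatives with respect to $K(\zeta)$ and with respect to $\tilde K(\zeta)$.

Apply \eqref{eq:Stein} with $P=Z^\dagger$ to the residue $R_j$, keeping the levels and the other residues fixed. Divide by $x_j-\im L$ and sum over $j$, using
\[
\sum_j\frac{R_j}{(x_j-\zeta)(x_j-\im L)}=\frac{K(\zeta)-K(\im L)}{\zeta-\im L}.
\]
Multiplying by $-\im L$ and letting $L\to\infty$, we obtain
\be
\label{eq:Ward1}
\avg{\partial[\{Z^\dagger,X,K-Z\}]F}=\lim_{L\to\infty}(-\im kL)\avg{F\,\Tr M^{-1}\{Z^\dagger,X,D(\im L)\}}.
\ee
Do the same for $\tilde K$, with $\{X,Z,\cdot\}$ in place of $\{Z^\dagger,X,\cdot\}$. A variation $\delta\tilde K$ amounts to $\delta K=K\,\delta\tilde K\,K$. By \eqref{eq:S} and \eqref{eq:Z},
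\[
K\{X,Z,\tilde K-\tilde Z\}K=\{K,X,K-Z\},\qquad\Tr\tilde M^{-1}\{X,Z,\tilde D\}=\Tr M^{-1}\{Z^\dagger,X,Z\tilde DZ\}.
\]
Subtracting \eqref{eq:Ward1} from the resulting identity gives, with $\eta_X=\{K-Z^\dagger,X,K-Z\}$,
\be
\label{eq:Ward2}
\avg{\partial[\eta_X]F}=\lim_{L\to\infty}(-\im kL)\avg{F\,\Tr M^{-1}\{Z^\dagger,X,Y_L\}}.
\ee
Since $\avg{Y_L}=0$, the bound \eqref{eq:rigid} shows that $|\avg{\partial[\eta_X]F}|\leq C\|F-\avg{F}\|_2$, where $C$ does not depend on $F$. Replace $F$ by a finite convex combination of its translates in energy. The left side does not change, by stationarity. The right side can be made arbitrarily small, by the mean ergodic theorem. Hence $\avg{\partial[\eta_X]F}=0$.

Take $X\in V$ and put $X_0=B^{1/2}XB^{1/2}$. The variation $\eta_X$ is
\be
\label{eq:flow}
\delta K_0=2(X_0+K_0X_0K_0),\qquad\delta\Sm_0=2\im(X_0\Sm_0+\Sm_0X_0).
\ee
It generates the flow $\Sm_0\mapsto e^{2\im tX_0}\Sm_0e^{2\im tX_0}$, which maps test functions to test functions. So all the averages $\avg{F}$ are constant along the flow, and they determine the law of the bounded analytic function $\Sm_0$. As $X_0$ ranges over $V$, these flows generate all the transformations listed in (b), which is thus proved.

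\emph{Step 4: the levels.} Choose the unit of energy so that $2\pi\rho=1$. We use the following result of Killip and Stoiciu~\cite[Eq.~(7) and Prop.~4.5 of the arXiv version]{KS}. Let $b_1,b_2$ be independent standard Brownian motions. For each $\varepsilon\in\mathbb{R}$, the equation
\be
\label{eq:KS}
\de\Psi=\varepsilon\,\de t+\frac{2}{\sqrt{\beta t}}\Imm\big[(e^{\im\Psi}-1)(\de b_1+\im\,\de b_2)\big]
\ee
has a unique solution $\Psi(t;\varepsilon)$ with $\varepsilon\Psi\geq0$ and $\avg{\Psi(t;\varepsilon)}=\varepsilon t$. The limit of the circular $\beta$-ensemble, that is $\Sine$, is the inverse image of $\omega+2\pi\mathbb{Z}$ under the nondecreasing function $\Psi(1;\cdot)$, where $\omega$ is an independent uniform angle.

Let $\kappa$ be the first diagonal entry of $K_0$. By (a), its poles are all the levels $x_j$. Given the levels, its residues $w_j$ are independent gamma variables of shape $\beta/2$ and mean $2$. On the real line write $\kappa=-\cot(\varphi/2)$. The phase $\varphi$ is smooth and increasing, takes its values in $2\pi\mathbb{Z}$ exactly at the levels, and satisfies $\varphi'(x_j)=2/w_j$.

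With $X_0=\mathrm{diag}(1,0,\dots,0)$, the flow \eqref{eq:flow} becomes $\delta\kappa=2(1+\kappa^2)$, which shifts $\varphi$ by a constant. So $\kappa_\theta=-\cot((\varphi-\theta)/2)$ has the same law for every $\theta$. In particular $\varphi(0)$ is uniform modulo $2\pi$ and independent of $\varphi(\cdot)-\varphi(0)$. To prove (c), it remains to show that this last function has the finite-dimensional distributions of $\Psi(1;\cdot)$.

The substitution $\varphi(E)=\theta+2\pi j$ and the invariance in $\theta$ give, for any nonnegative or integrable functional $\Phi$,
\be
\label{eq:Palm}
\Big\langle\int\Phi(E,\kappa_{\varphi(E)})\,\de E\Big\rangle=\pi\Big\langle\sum_jw_j\Phi(x_j,\kappa)\Big\rangle.
\ee
This kind of averaging over the boundary condition is also used in~\cite{KS,VVPalm}. Taking $\Phi=2/w_j$ on an interval and $\Phi=0$ elsewhere shows that the stationary process $\varphi'$ has mean $1$. Since $\varphi'$ is positive and continuous, it is continuous in $L^1$.

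Let $f(\varphi_0,\dots,\varphi_p)$ be a smooth function of the differences $\varphi_a-\varphi_0$, bounded together with its derivatives. We evaluate it at $\varphi_a=\varphi(E_a)$, for distinct energies $E_0,\dots,E_p$. Then $\avg{f}$ is continuously differentiable in the energies, and $\partial\avg{f}/\partial E_a=\avg{\varphi'(E_a)\,\partial_af}$. Let $\chi$ be continuous, with compact support avoiding the $E_b$, $b\neq a$. We use \eqref{eq:Palm}, and then the identity $\avg{(w-2)h(w)}=(4/\beta)\avg{wh'(w)}$ for the gamma law:
\[
\int\chi(E_a)\avg{(\varphi'(E_a)-1)\partial_af}\de E_a=\pi\Big\langle\sum_j\chi(x_j)(2-w_j)\partial_af\Big\rangle=-\frac{4\pi}{\beta}\Big\langle\sum_j\chi(x_j)\,w_j\frac{\partial}{\partial w_j}\partial_af\Big\rangle.
\]
In the sums, $\varphi_a=\varphi(x_j)$ does not move with $w_j$. By \eqref{eq:rep},
\[
\frac{\partial\varphi_b}{\partial w_j}=\frac{2}{1+\kappa(E_b)^2}\,\frac{1}{x_j-E_b}=\frac{1-\cos(\varphi_a-\varphi_b)}{x_j-E_b}.
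\]
Applying \eqref{eq:Palm} in the opposite direction, we arrive at the closed equations
\be
\label{eq:closed}
\frac{\partial\avg{f}}{\partial E_a}=\avg{\partial_af}-\frac4\beta\sum_{b\neq a}\frac{\avg{[1-\cos(\varphi_a-\varphi_b)]\,\partial_a\partial_bf}}{E_a-E_b}.
\ee
Now let $E_a=t\varepsilon_a$, with $\varepsilon_0=0$. The terms $(a,b)$ and $(b,a)$ combine, and $\sum_a\partial_af=0$. Therefore
\be
\label{eq:forward}
\frac{\de\avg{f}}{\de t}=\Big\langle\sum_a\varepsilon_a\partial_af+\frac{2}{\beta t}\sum_{a,b}\cos(\varphi_a-\varphi_b)\,\partial_a\partial_bf\Big\rangle.
\ee
In the variables $\alpha_a=\varphi_a-\varphi_0$, $1\leq a\leq p$, the second sum has the coefficients $\Ree[(e^{\im\alpha_a}-1)(e^{-\im\alpha_b}-1)]$. The operator in \eqref{eq:forward} is thus the generator of the diffusion $\Psi(t)=(\Psi(t;\varepsilon_a))_{a=1}^p$ given by \eqref{eq:KS}. The laws of the vectors $\alpha(t)=(\varphi(t\varepsilon_a)-\varphi(0))_{a=1}^p$ solve its forward equation.

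It remains to deal with the singular time $t=0$. For $0<t\leq1$, let $h(t,\alpha)$ be the mean of $f$ at time $1$ for the diffusion started from $\alpha$ at time $t$. Away from $t=0$ the coefficients are smooth with bounded derivatives, so $h$ has bounded derivatives there and solves the backward equation. Consequently $\avg{h(t,\alpha(t))}$ and $\avg{h(t,\Psi(t))}$ are both constant in $t$.

Each coordinate of \eqref{eq:KS} is a scalar equation with constant drift. The difference of two of its solutions is a martingale of constant sign, so the mean modulus of that difference is constant in time. Hence $|h(t,\alpha)-h(t,0)|\leq C\sum_a|\alpha_a|$, uniformly in $t$. Since $\avg{|\alpha_a(t)|}=\avg{|\Psi(t;\varepsilon_a)|}=|\varepsilon_a|t$, we find
\[
|\avg{f(\alpha(1))}-\avg{f(\Psi(1))}|=|\avg{h(t,\alpha(t))}-\avg{h(t,\Psi(t))}|\leq2Ct\sum_a|\varepsilon_a|.
\]
Letting $t\to0$ proves (c) and completes the proof of the Theorem.

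\emph{Step 5: the Corollary.} The functions $\Sm_N(u_N+\cdot)$ are contractions on the upper half-plane, so they form a normal family. Every subsequence has a further subsequence along which they converge in law jointly with $\Pi_N$ and $\tilde\Pi_N$. By Skorokhod's theorem we may assume that the convergence is almost sure. The limit $(\Sm,\Pi,\tilde\Pi)$ is stationary, because a fixed shift changes the law of $u_N$ by $o(1)$ in total variation. By (i) and the maximum principle, $\Sm$ is a strict contraction. It corresponds through \eqref{eq:S} to a function $K$ with $\Imm K>0$ and $K(\im y)\to Z$.

The spectral measures of $K_N(u_N+\cdot)$ converge vaguely to that of $K$. The residues in any bounded interval therefore stay bounded. So no level is lost in the limit, and the spectral measure of $K$ is $\sum_{(x,R)\in\Pi}R\,\delta_x$. The same holds for $\tilde K$ and $\tilde\Pi$. Thus $K$ satisfies all the hypotheses of the Theorem, except possibly ergodicity.

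Let $\Phi$ be a bounded function of the part of $\Pi$ above a bounded interval, and let $\Phi_\mu$ be its average over independent residues of law $\mu$. The centered variable $\Phi-\Phi_\mu$ is uncorrelated with its distant translates. By the mean ergodic theorem, it has mean zero in almost every ergodic component of $K$. Using a countable determining family of such functions, and the same argument for $\tilde\Pi$, we see that almost every component satisfies the hypotheses of the Theorem. The parameters $\rho$ and $\beta$ are fixed by $Z$ and $\mu$, through \eqref{eq:Z} and \eqref{eq:Laplace}. All components, and all subsequential limits, therefore have the same law. This proves the Corollary.

\textit{Examples and Checks - } The hypotheses of the Theorem are met by the ideally coupled ensembles of \textsf{RMT}, for which $\tilde K$ has the same law as $K$. See~\cite{BFB} for $\beta=1,2,4$, and~\cite{NV,VVPalm} for $n=1$ and every $\beta>0$.

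The second boundary condition cannot be dispensed with. Poisson levels with independent bounded residues define, through \eqref{eq:rep}, a stationary ergodic $R$-matrix with independent amplitudes. Nondegeneracy is needed as well. For $n=1$ it excludes $K(z)=\tan(\pi\rho z+\theta)$ with $\theta$ uniform, which has constant widths and equally spaced levels and corresponds to $\beta=\infty$. For $n\geq2$ it also selects the symmetry class, since real amplitudes give a degenerate law on the complex Hermitian matrices.

For one channel, \eqref{eq:BFB} can be read off directly for every $\beta>0$. In that case $\Sm_0=-e^{\im\varphi}$, and the time-delay is $\tau=\varphi'$. By \eqref{eq:Palm}, $2/\tau$ has the size-biased law of $w_j$. So $\lambda=1/\tau$ has a density proportional to $\lambda^{\beta/2}e^{-\beta\lambda/2}$, as it should.

\textit{Conclusions - } For a stationary ergodic cavity, the Porter-Thomas law, equal a priori probability and Wigner-Dyson statistics all follow from the independence of nondegenerate amplitudes at two boundary conditions. The Coulomb gas is absent from the hypotheses. Its inverse temperature arises in Step 2, as the one free constant in an invariant metric.

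We have not verified the hypothesis of independence for any particular billiard. The Corollary reduces the conjecture of~\cite{BGS} for a given system to a local Weyl law and to a factorization property of the eigenfunction amplitudes, before and after a perturbation of finite rank. A quantitative version, in which weak correlations between amplitudes bound the distance from $\Sine$, remains open. So does the classification of the degenerate laws for $n\geq2$.

\end{document}
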